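\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\XR}{X_{\mathcal R}}
\newcommand{\XH}{X_{\mathcal H}}
\newcommand{\hX}{\hat X_{\mathcal R}}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\fin}{\hspace{\fill}$\Box$}
\allowdisplaybreaks

\begin{document}
\title{How Many Private Attributes Must the Encoder Read?
Random Encoded Sets, Perfect Privacy, and Seshadri Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In privacy-constrained source coding, an encoder can hide private attributes better if it reads some of them. Shinohara and Yagi (2021) characterized the utility-privacy trade-off when the set of attributes read, the encoded set, is fixed. We ask how small this set can be if it is drawn secretly at random for each entry and the reproduction must be useful while leaking nothing. The coding rate is unconstrained. Suppose that the public attribute takes $m$ values and that, given its value, the $N$ private attributes are i.i.d.\ with one of $m$ distinct positive distributions on a finite alphabet. A fixed encoded set must then contain at least $N-m+2$ private attributes. We prove that for random encoded sets, adaptive or not, the least fraction converges to the multipoint Seshadri constant of the $m$ distributions, regarded as points of projective space. This constant is at most $1/2$, and it is $1/m$ for binary private attributes. When the distributions differ by order $N^{-1/2}$, we also find the limit of the least zero-leakage distortion on both sides of the threshold, for almost every configuration of the points. For almost every source without independence assumptions, the exact threshold is given by a sphere-covering inequality.
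\end{abstract}

\section{Introduction}

Publishing the useful attributes of a database reveals something about the private attributes correlated with them. Yamamoto \cite{yam} formulated this as a source coding problem and solved it for encoders that read all of the private attributes or none. Sankar et al.\ \cite{san} developed the model for databases, and Wang et al.\ \cite{wbi} determined when the two cases differ. Shinohara and Yagi \cite{sy} introduced the \emph{encoded set}, the set of attributes given to the encoder, and found the achievable region for each choice of it. Their motivation is that the people who supply the data may distrust the encoder too. They later added a constraint on the leakage to the encoder \cite{sy2}.

In these works the encoded set is the same for all entries and is known to everyone. The motivation requires neither property, and a small example shows what they cost. Let the public attribute be a fair bit, and let each of two private bits agree with it independently with probability $2/3$. If the encoder always reads the first private bit, any reproduction that is independent of the private bits has error probability $1/2$. Now let it read one of the two at random. If that bit disagrees with the public bit, it outputs the public bit. Otherwise it outputs the public bit with probability $5/8$ and its complement with probability $3/8$. The output is exactly independent of the pair of private bits, and the error probability is $1/4$.

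In this paper, we ask how many of the $N$ private attributes of each entry must be read for such perfect privacy to be possible. For private attributes that are i.i.d.\ given the public one, with distinct positive conditional distributions, the answer is $(\varepsilon+o(1))N$. Here $\varepsilon$ is the Seshadri constant of those distributions, an invariant defined by the algebraic curves passing through them (Theorem~\ref{thm:thr}). For instance, with ternary private attributes and eight public values, the threshold fraction is $6/17$ for almost every such source. We then quantify the utility when each private attribute depends weakly on the public one. For almost every configuration, reading a fraction $\alpha>\varepsilon$ is asymptotically as good as reading everything in a database with $N/\alpha$ private attributes (Theorem~\ref{thm:val} and Remark~\ref{rem:val}). Finally, we give the exact threshold for almost every unstructured source (Theorem~\ref{thm:gen}).

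The closest earlier results concern a given observation of the source. For such an observation, useful perfect privacy is characterized by a linear dependence condition \cite{aal,cal,rg}, and the best utility by a linear program \cite{rg}. Our task is to evaluate these for the best observation of $q$ attributes as $N$ grows. Secret sampling of entries \cite{kas} and randomly missing attributes \cite{rps} are known to amplify differential privacy. Those results reduce a leakage bound, whereas here the leakage is cancelled exactly.

In the proof, we use symmetrization of query algorithms \cite{mp,bks} and the correspondence between symmetric statistics and polynomials \cite{hal}. These turn perfect privacy into an interpolation problem, by a form of the duality of Emsalem and Iarrobino \cite{ei}. The converse part of the threshold then follows from Demailly's jet separation theorem \cite{dem}, and the direct part from B\'ezout's theorem applied to a derivative. The distortion limit needs more, because a linear dependence alone may yield negligible utility. A Schwarz lemma on an algebraic curve lets us turn approximately private channels into exactly private ones at vanishing cost.

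\section{Notation and System Model}

\subsection{Source}

The database has $n$ i.i.d.\ entries distributed as $(\XR,\XH)$. The public attribute $\XR$ takes the value $r\in\{1,\ldots,m\}$ with probability $p_r>0$, where $m\ge2$. The private attributes are $\XH=(Z_1,\ldots,Z_N)$, each in an alphabet $\cZ$ of size $k+1\ge2$.

The source is \emph{conditionally i.i.d.}\ if, given $\XR=r$, the $Z_j$ are i.i.d.\ with distribution $P_r$, where $P_1,\ldots,P_m$ are distinct and strictly positive. We write $\E_r$ for expectation given $\XR=r$. Fix a positive distribution $P_0$ and a map $\xi:\cZ\to\mathbb R^k$ with mean zero and identity covariance under $P_0$. For a scale $\sigma>0$, put
\begin{align}
P_{(\theta)}(z)\coloneqq P_0(z)\bigl(1+\sigma\,\theta\cdot\xi(z)\bigr).
\end{align}
Then $\theta$ is an affine coordinate on distributions, and $P_r=P_{(\mu_r)}$ for distinct points $\mu_1,\ldots,\mu_m\in\mathbb R^k$.

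When $N\to\infty$, we keep $p_r$, $P_0$, $\xi$ and $\mu_r$ fixed. The source is \emph{weakly dependent} if $\sigma=N^{-1/2}$. On this scale $\XH$ is informative about $\XR$ but does not determine it in the limit.

\subsection{Encoder and Decoder}

The encoder receives $\XR^n$ and has private randomness. It reads private attributes one at a time, in any order across entries, and each choice may depend on all that it has seen. It reads \emph{at most $q$ private attributes of each entry} and outputs a codeword $J_n$. The decoder maps $J_n$ to a sequence $\hX^n$ over a finite alphabet. The third party knows the code and observes $J_n$, but it is not told which attributes were read.

\subsection{Measure of Utility and Privacy}

For a distortion function $d$ with values in $[0,\infty)$, we use the measures of \cite{sy}:
\begin{align}
u_n\coloneqq\frac1n\sum_{i=1}^n\E\,d(X_{\mathcal R,i},\hat X_{\mathcal R,i}),\quad
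l_n\coloneqq\frac1nI(\XH^n;J_n).
\end{align}
The coding rate is not constrained. The distortion available without any codeword is $D_\emptyset\coloneqq\min_{\hat x}\E\,d(\XR,\hat x)$.

\section{Problem Formulation and Main Theorems}

\subsection{Achievable Region and Threshold}

\begin{dfn}
A pair $(D,L)$ with $L\ge0$ is \textbf{achievable} if some sequence of codes has $\limsup u_n\le D$ and $\limsup l_n\le L$.\fin
\end{dfn}

With the rate left free, the known result reads as follows.

\begin{thm}[Shinohara and Yagi \cite{sy}]
For a fixed encoded set $\mathcal E\supseteq\mathcal R$, the pair $(D,L)$ is achievable if and only if some channel $p(\hat x|x_{\mathcal E})$ has $\E\,d(\XR,\hX)\le D$ and $I(\XH;\hX)\le L$.\fin
\end{thm}

\begin{dfn}
A \textbf{$q$-channel} is a channel from $(\XR,\XH)$ to a finite alphabet that is realized by a randomized algorithm which knows $\XR$ and adaptively reads at most $q$ of the $Z_j$. Let $D_N(q,L)$ be the least value of $\E\,d(\XR,\hX)$ over $q$-channels with $I(\XH;\hX)\le L$.\fin
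\end{dfn}

A routine extension of the converse in \cite{sy} shows that $(D,L)$ is achievable in our model if and only if $D\ge D_N(q,L)$ (Appendix~\ref{apx:op}). The problem is to evaluate this quantity.

\begin{dfn}
The \textbf{threshold} $q^*(N)$ is the least $q$ for which some $q$-channel has an output that is independent of $\XH$ but not of $\XR$. We write $q^{\rm fix}(N)$ and $D_N^{\rm fix}(q,L)$ for the corresponding quantities when the channel must read a fixed set of $q$ private attributes.\fin
\end{dfn}

If $q<q^*(N)$, then $D_N(q,0)=D_\emptyset$ for every $d$. A set that is drawn independently of the source and then announced to the third party has threshold $q^{\rm fix}(N)$, as one sees by conditioning on it.

\subsection{Main Theorems}

Regard $\mu_1,\ldots,\mu_m$ as points of $\mathbb C^k\subset\mathbb P^k$.

\begin{dfn}
For an irreducible complex algebraic curve $C\subseteq\mathbb P^k$ through at least one of the points, let
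\begin{align}
\rho(C)\coloneqq\frac{\deg C}{\sum_{t=1}^m\mult_{\mu_t}C}.
\end{align}
The \textbf{Seshadri constant} \cite{dem,ito} is $\varepsilon\coloneqq\inf_C\rho(C)$. For $r\ne s$, let $\varepsilon_{rs}$ be the infimum over curves through both $\mu_r$ and $\mu_s$, and let $\bar\varepsilon\coloneqq\max_{r\ne s}\varepsilon_{rs}$.\fin
\end{dfn}

These numbers do not depend on the affine coordinate. A multiplicity never exceeds the degree, and a line through two of the points has $\rho\le1/2$. Hence
\begin{align}
1/m\le\varepsilon=\min_{r\ne s}\varepsilon_{rs}\le\bar\varepsilon\le1/2.\label{eq:eps}
\end{align}

\begin{thm}\label{thm:thr}
For every conditionally i.i.d.\ source, $q^{\rm fix}(N)\ge N-m+2$, whereas
\begin{align}
q^*(N)\le\varepsilon(N-1)+1,\qquad\lim_{N\to\infty}\frac{q^*(N)}N=\varepsilon.
\end{align}
If the private attributes are binary, then $q^*(N)=\lfloor(N+1)/m\rfloor$.\fin
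\end{thm}

\begin{dfn}
For $0<\alpha\le1$, let $W\coloneqq\mu_{\XR}+\sqrt\alpha\,U$, where $U\sim\mathcal N(0,I_k)$ is independent of $\XR$. Define
\begin{align}
\Delta(\alpha)\coloneqq\inf\{\E\,d(\XR,\hX):\ \hX\perp W\},\label{eq:Delta}
\end{align}
where the infimum is over all channels from $(\XR,W)$ to $\hX$.\fin
\end{dfn}

\begin{thm}\label{thm:val}
Let the source be weakly dependent, let $d$ be arbitrary, and let $q/N\to\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] If $\alpha<\varepsilon$, then $D_N(q,0)=D_\emptyset$ for all large $N$.
\item[(ii)] If $\alpha>\bar\varepsilon$, then $D_N(q,0)\to\Delta(\alpha)$.
\item[(iii)] For every $\alpha$ and every sequence $L_N\to0$, $\liminf D_N(q,L_N)\ge\Delta(\alpha)$. For some sequence $L_N\to0$, $D_N(q,L_N)\to\Delta(\alpha)$.
\item[(iv)] If $\alpha<1$ and $L_N\to0$, then $D^{\rm fix}_N(q,L_N)\to D_\emptyset$.
\end{itemize}
Moreover, $\bar\varepsilon=\varepsilon$ for Lebesgue-almost every $(\mu_1,\ldots,\mu_m)$, and $\bar\varepsilon=\varepsilon=1/m$ whenever the points are collinear.\fin
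\end{thm}

\begin{rem}\label{rem:val}
Suppose that there are $N/\alpha$ private attributes with the same $P_r$. This replaces $\mu_r$ by $\mu_r/\sqrt\alpha$, so by (ii) an encoder that reads all of them has the same limit $\Delta(\alpha)$. Parts (i) and (iii) show that the threshold concerns leakage rate exactly zero. If leakage that vanishes with $N$ is tolerated, random encoded sets attain $\Delta(\alpha)$ at every fraction, while fixed ones remain useless for $\alpha<1$.\fin
\end{rem}

Randomization also helps without conditional independence.

\begin{thm}\label{thm:gen}
For Lebesgue-almost every distribution of $(\XR,\XH)$,
\begin{align}
q^*(N)&=\min\Bigl\{q:\ m\sum_{j=0}^q\binom Njk^j>(k+1)^N\Bigr\},\\
q^{\rm fix}(N)&=\min\{q:\ m(k+1)^q>(k+1)^N\},
\end{align}
where $q$ ranges over $\{0,\ldots,N\}$.\fin
\end{thm}

For fixed $m$ and $k$, the two fractions tend to $k/(k+1)$ and $1$. Theorem~\ref{thm:gen} is proved in Appendix~\ref{apx:gen}.

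\section{Proof of Main Theorems (Theorems \ref{thm:thr} and \ref{thm:val})}

\subsection{Proof Preliminaries}

In this section the source is conditionally i.i.d. The letter $c$ denotes a large constant that is independent of $N$ and may change between occurrences.

\begin{dfn}
A \textbf{sampling channel} reads a uniformly random ordered $q$-tuple of distinct private attributes. If $\XR=r$ and the values read are $z\in\cZ^q$, it outputs $\hat x$ with a prescribed probability $\pi(\hat x|r,z)$.\fin
\end{dfn}

\begin{dfn}
For $q\le M\le N$, an \textbf{$(M,q)$-null tuple} consists of functions $g_1,\ldots,g_m:\cZ^q\to\mathbb R$ such that
\begin{align}
\sum_r\E_r[g_r(Z_1,\ldots,Z_q)\,\psi(Z_1,\ldots,Z_M)]=0\label{eq:null}
\end{align}
for every symmetric function $\psi$.\fin
\end{dfn}

Null tuples form a linear space. Averaging each $g_r$ over permutations of its arguments preserves \eqref{eq:null}.

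\begin{lem}\label{lem:sym}
Every $q$-channel can be replaced by a sampling channel with the same law of $(\XR,\hX)$ and no larger leakage. The output of a sampling channel has law $Q$ and is independent of $\XH$ if and only if
\begin{align}
g_r=p_r\bigl(\pi(\hat x|r,\cdot)-Q(\hat x)\bigr)
\end{align}
is an $(N,q)$-null tuple for every $\hat x$.
\end{lem}
\begin{IEEEproof}
Pad the algorithm so that it reads exactly $q$ distinct attributes. Run it on $\Pi\XH$, where $\Pi$ is a uniform permutation of the coordinates. The pair $(\XR,\Pi\XH)$ has the original law and is independent of $\Pi$. Thus $I(\XH;\hX)\le I(\Pi\XH,\Pi;\hX)=I(\Pi\XH;\hX)$. Whichever position the algorithm requests, it receives a uniformly chosen unread coordinate of $\XH$. The result is therefore a sampling channel.

For a sampling channel, $\Pr\{\hX=\hat x|\XH=x\}$ is symmetric in $x$. It equals $Q(\hat x)$ for all $x$ exactly when $\E[(1\{\hX=\hat x\}-Q(\hat x))\psi(\XH)]=0$ for all symmetric $\psi$. By exchangeability, this is \eqref{eq:null}.
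\end{IEEEproof}

To a symmetric $\psi:\cZ^M\to\mathbb R$ we associate the polynomial
\begin{align}
F(\theta)\coloneqq\sum_{x\in\cZ^M}\psi(x)\prod_{j=1}^MP_{(\theta)}(x_j).\label{eq:F}
\end{align}
Since $\xi$ has mean $\sigma\theta$ under $P_{(\theta)}$, symmetrized products of components of $\xi$ give all monomials. So $F$ ranges over all real polynomials of degree at most $M$.

Put $\xi_r\coloneqq\sigma\xi P_0/P_r$. Then $P_{(\mu_r+v)}=P_r(1+v\cdot\xi_r)$, and hence
\begin{align}
F(\mu_r+v)=\sum_{\ell=0}^M\binom M\ell\E_r\Bigl[\psi\prod_{j=1}^\ell v\cdot\xi_r(Z_j)\Bigr].\label{eq:taylor}
\end{align}
For a multi-index $\nu$, write $F^{[\nu]}\coloneqq\partial^\nu F/\nu!$. Let $\ell=|\nu|$, and let $i_1,\ldots,i_\ell$ list each index $i$ exactly $\nu_i$ times. Comparing coefficients in \eqref{eq:taylor} gives
\begin{align}
F^{[\nu]}(\mu_r)&=\E_r[\chi_{r,\nu}\psi],\nonumber\\
\chi_{r,\nu}(z)&\coloneqq\binom M\ell\frac{\ell!}{\nu!}\prod_{j=1}^\ell\xi_{r,i_j}(z_j).\label{eq:chi}
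\end{align}

\begin{lem}\label{lem:crit}
For $0\le q\le N$, we have $q<q^*(N)$ if and only if there are real polynomials $F_1,\ldots,F_m$ of degree at most $N$ such that, for all $r$ and $s$,
\begin{align}
F_s(\mu_r)=1\{r=s\},\quad F_s^{[\nu]}(\mu_r)=0\ \ (1\le|\nu|\le q).\label{eq:idem}
\end{align}
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:sym}, $q\ge q^*(N)$ if and only if some $(N,q)$-null tuple has $\E_sg_s\ne0$ for some $s$. For the ``if'' direction, use the binary channel $\pi(1|r,z)=1/2+\kappa g_r(z)/p_r$ with small $\kappa>0$.

The components of $\xi_r$ have $P_r$-mean zero and, together with $1$, form a basis of the functions on $\cZ$. Expand $g_r$ in the product basis and apply \eqref{eq:chi}. This shows that the functionals $\psi\mapsto\E_r[g_r\psi]$ are exactly the sums $\sum_{|\nu|\le q}a_{r,\nu}F^{[\nu]}(\mu_r)$, with $a_{r,0}=\E_rg_r$. Null tuples thus correspond to linear relations among these Taylor coefficients that hold for all $F$ of degree at most $N$. Every relation has $a_{s,0}=0$ if and only if the $(s,0)$-th unit vector is the vector of Taylor coefficients of some $F$. This is \eqref{eq:idem}.
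\end{IEEEproof}

The next lemma is the standard consequence of Serre vanishing on the blow-up at the points.

\begin{lem}[{\cite{dem}; for several points, \cite[Sect.~2.1]{ito}}]\label{lem:jet}
For every rational $a\in(0,\varepsilon)$ there is an integer $b\ge1$ with the following property. For all large multiples $M$ of $b$, polynomials of degree at most $M$ realize arbitrary Taylor coefficients of orders less than $aM$ at $\mu_1,\ldots,\mu_m$ simultaneously.\fin
\end{lem}

For a string $z$ of any length, define $Y(z)\coloneqq N^{-1/2}\sum_j\xi(z_j)$. The arrow $\Rightarrow$ denotes convergence in distribution.

\begin{lem}\label{lem:clt}
Let the source be weakly dependent, and let $z\in\cZ^\ell$ with $\ell/N\to a\in(0,1]$.
\begin{itemize}
\item[(a)] If $z\sim P_r^\ell$, then $Y(z)\Rightarrow\mathcal N(a\mu_r,aI)$. This also holds for $a=0$.
\item[(b)] Put $b_j=P_r(z_j)/P_s(z_j)-1$ and $v=\mu_r-\mu_s$. For $\zeta$ in a bounded subset of $\mathbb C$, $|\prod_j(1+\zeta b_j)|\le e^{c(1+|Y(z)|)}$. If $Y(z)\to y$, then uniformly on that subset
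\begin{align*}
\prod_j(1+\zeta b_j)\to e^{\zeta v\cdot(y-a\mu_s)-\zeta^2a|v|^2/2}.
\end{align*}
\item[(c)] Let $z''$ consist of $\ell''$ symbols drawn from $z$ without replacement, where $\ell''/N\to\eta\in(0,a)$. Then, for $u\ge0$,
\begin{align*}
\Pr\{|Y(z'')-(\ell''/\ell)Y(z)|\ge u\}\le2ke^{-u^2/c}.
\end{align*}
If $Y(z)\to y$, then $Y(z'')\Rightarrow\mathcal N(\eta y/a,\eta(1-\eta/a)I)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Part (a) is the central limit theorem. If $Y(z)$ converges, the type of $z$ tends to $P_0$. Part (b) then follows by taking logarithms in
\begin{align*}
b_j=\frac{v\cdot\xi(z_j)}{\sqrt N}-\frac{(v\cdot\xi(z_j))(\mu_s\cdot\xi(z_j))}N+O(N^{-3/2}),
\end{align*}
using $\log(1+\zeta b_j)=\zeta b_j-\zeta^2b_j^2/2+O(N^{-3/2})$. Part (c) consists of Hoeffding's inequality \cite{hoe} and the central limit theorem \cite{haj} for sampling without replacement.
\end{IEEEproof}

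We can now prove the last assertion of Theorem~\ref{thm:val}. If the points are collinear, their line has $\rho=1/m$, and \eqref{eq:eps} applies. For almost every configuration, the $mk$ coordinates are algebraically independent over $\mathbb Q$. Any permutation of the points is then induced by a field automorphism of $\mathbb C$. Such an automorphism preserves irreducibility, degrees and multiplicities, so all $\varepsilon_{rs}$ are equal.

\subsection{Proof of Converse Part}

\textbf{Fixed sets}:\quad Suppose that a fixed set leaves at least $m-1$ attributes unread, and fix $s$. For each $r\ne s$, choose a function on $\cZ$ with mean $0$ under $P_r$ and mean $1$ under $P_s$. Apply these functions to distinct unread attributes, and let $\psi$ be their product. Then $\E[\psi|\XR,\hX]=1\{\XR=s\}$. If $\hX\perp\XH$, it follows that $\Pr\{\XR=s|\hX\}=\E[\psi|\hX]$ is constant. Hence $q^{\rm fix}(N)\ge N-m+2$.

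\textbf{Random sets}:\quad Take $a$ and $b$ as in Lemma~\ref{lem:jet}, and let $M=b\lfloor N/b\rfloor$. For large $N$ and $q<aM$, the lemma gives polynomials satisfying \eqref{eq:idem}. We may take the real parts of their coefficients, since the points are real. By Lemma~\ref{lem:crit}, $q^*(N)\ge aM$. Thus $\liminf q^*(N)/N\ge\varepsilon$, which also proves Theorem~\ref{thm:val}(i).

\textbf{Distortion}:\quad Let the source be weakly dependent, and take $q$-channels with leakage $L_N\to0$. By Lemma~\ref{lem:sym}, we may assume that they are sampling channels. For the sample $z$, put
\begin{align}
W_r(z)\coloneqq Y(z)+(1-\alpha)\mu_r.
\end{align}
By tightness, every subsequence has a further subsequence along which
\begin{align*}
(\XR,\hX,W_{\XR}(z),Y(\XH))\Rightarrow(\XR,\hX,W,T).
\end{align*}
Given $\XR$, the unread attributes are independent of $(z,\hX)$. By Lemma~\ref{lem:clt}(a), $(\XR,W)$ therefore has the law in \eqref{eq:Delta}, and
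\begin{align}
T=W+\sqrt{1-\alpha}\,U',\label{eq:T}
\end{align}
where $U'$ is standard normal and independent of $(\XR,W,\hX)$. Let $\beta=1\{\hX=\hat x\}-\Pr\{\hX=\hat x\}$. For all $\lambda\in\mathbb R^k$,
\begin{align}
0\stackrel{\rm(a)}{=}\E[\beta e^{i\lambda\cdot T}]\stackrel{\rm(b)}{=}\E[\beta e^{i\lambda\cdot W}]\,e^{-(1-\alpha)|\lambda|^2/2},
\end{align}
where
\begin{itemize}
\item[(a)] follows from $I(Y(\XH);\hX)\le L_N$ and Pinsker's inequality,
\item[(b)] is due to \eqref{eq:T}.
\end{itemize}
Uniqueness of Fourier transforms gives $\hX\perp W$; such a deconvolution is used for jointly Gaussian sources in \cite{rg}. The limiting distortion is thus at least $\Delta(\alpha)$. This is the lower bound in (ii) and (iii).

For (iv), let $Y'$ be the value of $Y$ on the unread attributes. In any subsequential limit, $\hX\perp Y'$ and $\hX$--$\XR$--$Y'$ is a Markov chain. The conditional laws $\mathcal N((1-\alpha)\mu_r,(1-\alpha)I)$ of $Y'$ are linearly independent. Hence $\hX\perp\XR$ in the limit, and the distortion is at least $D_\emptyset$. A constant output attains $D_\emptyset$.\fin

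\subsection{Proof of Direct Part (Achievability)}

\textbf{Threshold}:\quad Let $q<q^*(N)$, and let $C$ be an irreducible curve through two of the points, $\mu_r$ and $\mu_s$. The polynomial $F_s$ in \eqref{eq:idem} is not constant on $C\cap\mathbb C^k$, so some derivative $\partial_iF_s$ does not vanish identically on $C$. This derivative has degree at most $N-1$ and vanishes to order at least $q$ at \emph{every} $\mu_t$. B\'ezout's theorem gives
\begin{align}
(N-1)\deg C\ge q\sum_t\mult_{\mu_t}C.
\end{align}
By \eqref{eq:eps}, $q\le\varepsilon(N-1)$. Hence $q^*(N)\le\varepsilon(N-1)+1$.

For $k=1$, Hermite interpolation solves \eqref{eq:idem} when $m(q+1)\le N+1$. Conversely, \eqref{eq:idem} makes $F_1',\ldots,F_{m-1}'$ linearly independent multiples of $\prod_r(\theta-\mu_r)^q$ of degree at most $N-1$. This forces $N-mq\ge m-1$, which is the same inequality. So $q^*(N)=\lfloor(N+1)/m\rfloor$, and Theorem~\ref{thm:thr} is proved.

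From now on the source is weakly dependent. The following lemma supplies exact null tuples whose size is controlled. It is proved in Appendix~\ref{apx:basic}.

\begin{lem}\label{lem:basic}
Let $r\ne s$, let $M/N$ have a positive limit, and let $q'/M\to\alpha'>\varepsilon_{rs}$, where $q'\le M\le N$. There are $(M,q')$-null tuples
\begin{align}
g_t(z)=1\{t=r\}-1\{t=s\}\,\Omega(z)+o(1),
\end{align}
where $o(1)$ is uniform in $z$ and $|\Omega(z)|\le e^{c(1+|Y(z)|)}$. There is a continuous function $\omega$ such that $\Omega(z)\to\omega(y)$ whenever $Y(z)\to y$.\fin
\end{lem}

The function $\Omega$ is not uniformly bounded, so we must localize these tuples before using them as probabilities. Let $\gamma_r$ be the density of $\mathcal N(\mu_r,\alpha I)$. Let $C_0$ and $C_c$ denote the continuous functions on $\mathbb R^k$ that vanish at infinity and that have compact support, respectively.

\begin{dfn}
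Let $\mathcal L$ be the set of $(f_1,\ldots,f_m)\in C_0^m$ for which there are $(N,q)$-null tuples $g$ with $\max_{t,z}|g_t(z)-f_t(W_t(z))|\to0$ as $N\to\infty$.\fin
\end{dfn}

This is a closed linear subspace of $C_0^m$. Take $\psi=e^{i\lambda\cdot Y(\XH)}$ in \eqref{eq:null} and pass to the limit as in \eqref{eq:T}. We find that the Fourier transform of $\sum_t\gamma_tf_t$ vanishes, so
\begin{align}
\sum_t\gamma_tf_t=0\qquad\text{for all }f\in\mathcal L.\label{eq:bal}
\end{align}

\begin{lem}\label{lem:pair}
If $\alpha>\varepsilon_{rs}$ and $h\in C_c$, then $\mathcal L$ contains the tuple with $f_r=h/\gamma_r$, $f_s=-h/\gamma_s$, and all other components zero.
\end{lem}
\begin{IEEEproof}
Choose $\eta\in(0,\alpha)$ with $(\alpha-\eta)/(1-\eta)>\varepsilon_{rs}$. Put $\ell=\lfloor\eta N\rfloor$, $M=N-\ell$ and $q'=q-\ell$, and take $g$ from Lemma~\ref{lem:basic}. For $\varphi\in C_c$, $z'\in\cZ^{q'}$ and $z''\in\cZ^\ell$, define
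\begin{align}
\tilde g_t(z',z'')\coloneqq g_t(z')\,\varphi(Y(z''))\,\frac{P_r^\ell(z'')}{P_t^\ell(z'')}.\label{eq:tensor}
\end{align}
For symmetric $\psi$ on $\cZ^N$,
\begin{align*}
&\sum_t\E_t[\tilde g_t\psi]\\
&=\sum_{z''}\varphi(Y(z''))P_r^\ell(z'')\sum_t\E_t[g_t\,\psi(\cdot,z'')]=0,
\end{align*}
because $\psi(\cdot,z'')$ is symmetric on $\cZ^M$. Thus $\tilde g$ is $(N,q)$-null. So is its symmetrization $\bar g_t(z)$, which is the mean of \eqref{eq:tensor} over a random split of $z$ into $(z',z'')$.

Only splits with $Y(z'')$ in the support of $\varphi$ contribute to this mean. For these, the likelihood ratio is bounded by Lemma~\ref{lem:clt}(b), and $|Y(z')|\le|Y(z)|+c$. Lemmas~\ref{lem:basic} and \ref{lem:clt}(c) give
\begin{align}
|\bar g_t(z)|\le\exp\{c(1+|Y(z)|)-|Y(z)|^2/c\}.\label{eq:decay}
\end{align}
Suppose that $Y(z)\to y$, and let $Y''\sim\mathcal N(\eta y/\alpha,\eta(1-\eta/\alpha)I)$. The same lemmas give $\bar g_t(z)\to\bar f_t(y)$, where $\bar f_t=0$ for $t\ne r,s$ and
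\begin{align*}
\bar f_r(y)&=\E\,\varphi(Y''),\\
\bar f_s(y)&=-\E[\omega(y-Y'')\varphi(Y'')\omega_0(Y'')].
\end{align*}
Here $\omega_0$ is the continuous limit of $P_r^\ell/P_s^\ell$ from Lemma~\ref{lem:clt}(b). The $\bar f_t$ are continuous and inherit the bound \eqref{eq:decay}. It follows that $\max_z|\bar g_t(z)-\bar f_t(Y(z))|\to0$. Indeed, a sequence of strings violating this would have bounded $Y(z)$ by \eqref{eq:decay}, and hence a subsequence on which $Y(z)$ converges.

The tuple $f_t(w)=\bar f_t(w-(1-\alpha)\mu_t)$ therefore lies in $\mathcal L$, and \eqref{eq:bal} gives $f_s=-f_r\gamma_r/\gamma_s$. After an affine change of variables, the functions $f_r$ obtained are all the convolutions
\begin{align}
f_r(w)=\int\varphi(x)e^{-a|w-x|^2}dx,\qquad\varphi\in C_c,
\end{align}
for one fixed $a>0$.

Put $\varpi=1+\gamma_r/\gamma_s$, which grows at most exponentially. The functions $\varpi f_r$ are dense in $C_0$. To see this, suppose that a finite signed measure $\tau$ annihilates them. Then the entire function
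\begin{align*}
x\mapsto\int e^{2ax\cdot w}e^{-a|w|^2}\varpi(w)\,\tau(dw)
\end{align*}
vanishes on $\mathbb R^k$, and hence on $i\mathbb R^k$. So $\tau=0$. We may therefore let $\varpi f_r\to\varpi h/\gamma_r$ uniformly. Then $f_r\to h/\gamma_r$ and $f_s\to-h/\gamma_s$ uniformly, and $\mathcal L$ is closed.
\end{IEEEproof}

\textbf{Choice of a Gaussian channel}:\quad Take a channel $V(\hat x|r,w)$ that is feasible in \eqref{eq:Delta}. Let $Q$ be its output law, and discard symbols with $Q(\hat x)=0$. Define $h_r^{\hat x}\coloneqq p_r\gamma_r(V(\hat x|r,\cdot)-Q(\hat x))$. Almost everywhere,
\begin{align}
\sum_rh_r^{\hat x}=0,\qquad\sum_{\hat x}h_r^{\hat x}=0,\label{eq:sums}
\end{align}
and $h_r^{\hat x}\ge-p_r\gamma_rQ(\hat x)$. The distortion is
\begin{align}
\sum_{r,\hat x}d(r,\hat x)\Bigl(p_rQ(\hat x)+\int h_r^{\hat x}(w)\,dw\Bigr).\label{eq:dist}
\end{align}
Multiply every $h_r^{\hat x}$ by $(1-2\kappa)1\{|w|\le1/\kappa\}$, and convolve it with one continuous probability density of sufficiently small support. The new functions, again denoted by $h_r^{\hat x}$, lie in $C_c$ and satisfy \eqref{eq:sums} and
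\begin{align}
h_r^{\hat x}\ge-(1-\kappa)p_r\gamma_rQ(\hat x).\label{eq:slack}
\end{align}
By choosing $V$ and then a small $\kappa>0$, we can make \eqref{eq:dist} arbitrarily close to $\Delta(\alpha)$.

\textbf{Encoding}:\quad Let $\alpha>\bar\varepsilon$. By \eqref{eq:sums}, $(h_r^{\hat x}/\gamma_r)_r$ is a sum of $m-1$ tuples from Lemma~\ref{lem:pair}, one for each pair $(r,m)$. Hence it lies in $\mathcal L$. Choose approximating null tuples $g^{\hat x}$ for all but one $\hat x$, and define the last by $\sum_{\hat x}g^{\hat x}=0$. By \eqref{eq:sums}, the last tuple also approximates its target. The encoder uses the sampling channel
\begin{align}
\pi(\hat x|r,z)\coloneqq Q(\hat x)+g_r^{\hat x}(z)/p_r.
\end{align}

\textbf{Evaluation}:\quad By \eqref{eq:slack}, $\pi(\hat x|r,z)\ge\kappa Q(\hat x)-o(1)$ uniformly, so $\pi$ is a channel for large $N$. Its leakage is exactly zero by Lemma~\ref{lem:sym}. Its distortion tends to \eqref{eq:dist} by Lemma~\ref{lem:clt}(a). This proves (ii), and also (iii) for $\alpha=1$.

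For (iii) with $\alpha<1$, use instead
\begin{align}
\pi(\hat x|r,z)\coloneqq Q(\hat x)+\frac{h_r^{\hat x}(W_r(z))}{p_r\gamma_r(W_r(z))}.
\end{align}
The distortion again tends to \eqref{eq:dist}. Condition on $\XH=x$, where $Y(x)\to y$. By Lemma~\ref{lem:clt}(b), the posterior of $r$ becomes proportional to $p_re^{-|y-\mu_r|^2/2}$. By Lemma~\ref{lem:clt}(c), $W_r(z)\Rightarrow\mathcal N(\alpha y+(1-\alpha)\mu_r,\alpha(1-\alpha)I)$. The limiting joint density of $(r,w)$ is thus proportional to
\begin{align*}
p_r\gamma_r(w)\exp\{-|y-w|^2/(2-2\alpha)\}.
\end{align*}
Since $\sum_rh_r^{\hat x}=0$, we obtain $\Pr\{\hX=\hat x|\XH=x\}\to Q(\hat x)$. As $Y(\XH)$ is tight, the leakage $H(\hX)-H(\hX|\XH)$ tends to zero. A diagonal choice of $V$ and $\kappa$ gives the sequence $L_N$. This completes the proof of Theorem~\ref{thm:val}.\fin

\section{Numerical Calculation}

Table~\ref{tbl:1} lists the threshold fraction of Theorem~\ref{thm:thr}. The binary row holds for every conditionally i.i.d.\ source, and the ternary row for almost every one. The Seshadri constants of up to nine very general points of the plane are classical \cite{ss}. For $k\ge2$ and $m\ge3^k$ very general points, $\varepsilon=m^{-1/k}$ by the recent work of OpenAI on Nagata's conjecture and its generalization \cite{oai}, in the explicit form of \cite[Theorem~1.1]{ito}. Almost every real configuration is very general. We use these results only to evaluate $\varepsilon$.

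\begin{table}[htbp]
\centering
\caption{Limit of $q^*(N)/N$. For fixed encoded sets the limit is $1$.}\label{tbl:1}
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|ccccccccc|}\hline
$m$&2&3&4&5&6&7&8&9&$\ge10$\\\hline\hline
binary&$\frac12$&$\frac13$&$\frac14$&$\frac15$&$\frac16$&$\frac17$&$\frac18$&$\frac19$&$1/m$\\
ternary&$\frac12$&$\frac12$&$\frac12$&$\frac25$&$\frac25$&$\frac38$&$\frac6{17}$&$\frac13$&$1/\sqrt m$\\\hline
\end{tabular}
\end{table}

Next, let $\XR$ be a fair bit, let $d$ be the Hamming distortion, and let each private bit agree with $\XR$ independently with probability $(1+\mu/\sqrt N)/2$, where $\mu>0$. Let $\lambda(W)=\Pr\{\XR=1|W\}$. For an output independent of $W$ with $\Pr\{\hX=1\}=Q$, maximal coupling shows that the least error is $\E|\lambda(W)-Q|$. This is minimized at the median $Q=1/2$, which gives
\begin{align}
\Delta(\alpha)=\frac12-\Phi\Bigl(-\frac\mu{\sqrt\alpha}\Bigr),
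\end{align}
where $\Phi$ is the standard normal distribution function. Table~\ref{tbl:2} shows the case $\mu=1/2$. At $\alpha=1/2$, the limiting zero-leakage distortion jumps from $0.5$ to $0.260$. Reading every attribute gives $0.191$.

\begin{table}[htbp]
\centering
\caption{Limit of the least distortion for $\mu=1/2$}\label{tbl:2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|cccc|}\hline
Fraction $\alpha$&0.25&0.4&0.6&0.9\\\hline\hline
fixed set, vanishing leakage&0.500&0.500&0.500&0.500\\
random set, zero leakage&0.500&0.500&0.241&0.201\\
random set, vanishing leakage&0.341&0.285&0.241&0.201\\\hline
\end{tabular}
\end{table}

By Lemma~\ref{lem:sym}, the optimal encoder in these examples needs no adaptivity. Each person can draw $q$ private attributes uniformly and hand over their values without saying which attributes they are.

\section{Conclusion}

For conditionally i.i.d.\ sources, we showed that a secret random encoded set lowers the fraction of private attributes needed for useful perfect privacy from $1$ to a Seshadri constant. For almost every weakly dependent source, we found the limiting least distortion at every positive fraction other than the threshold. We have not determined the zero-leakage limit for $\varepsilon\le\alpha\le\bar\varepsilon$, which is a proper interval for some special configurations. The least coding rate of an encoder with a secret encoded set also remains open.

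\appendices

\section{Operational Meaning of $D_N(q,L)$}\label{apx:op}

Applying an optimal $q$-channel independently to each entry and sending $J_n=\hX^n$ achieves $(D_N(q,L),L)$.

Conversely, fix a code. The conditional law $V_i$ of $\hat X_{\mathcal R,i}$ given the $i$th entry is a $q$-channel, because an algorithm can generate the other entries itself and simulate the code. The $q$-channels form a polytope, namely the convex hull of the deterministic decision trees. Thus $\bar V=\frac1n\sum_iV_i$ is a $q$-channel with distortion $u_n$, and
\begin{align}
l_n\stackrel{\rm(a)}{\ge}\frac1n\sum_iI(X_{\mathcal H,i};\hat X_{\mathcal R,i})\stackrel{\rm(b)}{\ge}I_{\bar V}(\XH;\hX),
\end{align}
where
\begin{itemize}
\item[(a)] follows from independence of the entries and data processing,
\item[(b)] holds because mutual information is convex in the channel.
\end{itemize}
A limit point of $\bar V$ as $n\to\infty$ shows that $D\ge D_N(q,L)$.\fin

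\section{Proof of Lemma \ref{lem:basic}}\label{apx:basic}

We first prove a quantitative form of the B\'ezout argument, in the spirit of the Schwarz lemmas of transcendence theory \cite{wal}.

\begin{lem}\label{lem:schwarz}
Let $C$ be an irreducible curve through $\mu_r$ and $\mu_s$, and let $\beta>\rho(C)$. There are a smooth path $\Gamma\subset\mathbb C^k$ from $\mu_s$ to $\mu_r$ and a constant $c$ such that, for all large $M$ and all polynomials $G$ of degree at most $M$,
\begin{align}
\max_\Gamma|G|\le c^MJ,\qquad J\coloneqq\max_{t,\ |\nu|\le\beta M}|G^{[\nu]}(\mu_t)|.
\end{align}
\end{lem}
\begin{IEEEproof}
The normalization $S$ of $C$ is a compact connected Riemann surface, and we regard polynomials as meromorphic functions on it. Let $A$ be the divisor cut out by the hyperplane at infinity. Then $\deg A=\deg C$, and the poles of $G$ are bounded by $MA$. For a point $y\in S$ above some $\mu_t$, let $n_y$ be the least order of vanishing at $y$ of the coordinates of $\theta-\mu_t$. The divisor $B=\sum_yn_yy$ has degree $\sum_t\mult_{\mu_t}C$.

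Since $\beta>\deg A/\deg B$, there are positive integers $u,v$ such that $u/v<\beta$ and $u\deg B-v\deg A$ is at least the genus of $S$. Riemann's inequality gives a nonzero meromorphic function $\phi$ with $\operatorname{div}\phi\ge vA-uB$. Fix coordinate discs $\{|\zeta_y|\le2\}$ centered at the points of $B$. Fix also closed discs around the points of $A$ whose boundaries contain no zero of $\phi$. We take all these discs disjoint.

Let $\ell=\lceil M/v\rceil$, so that $\ell u\le\beta M$ for large $M$. The function $G\phi^\ell$ is holomorphic away from $B$. For $y$ above $\mu_t$, let $G_t$ be the Taylor polynomial of $G$ at $\mu_t$ of degree $\ell u$. Then $\Psi_y\coloneqq(G-G_t)\phi^\ell$ is holomorphic on $\{|\zeta_y|\le2\}$ and vanishes at the center, because $G-G_t$ vanishes there to order at least $(\ell u+1)n_y$. On the annuli $1\le|\zeta_y|\le2$,
\begin{align}
|G\phi^\ell-\Psi_y|=|G_t\phi^\ell|\le c^MJ\eqqcolon J'.
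\end{align}

Let $\Lambda$ be the maximum of $|G\phi^\ell|$ outside the open discs $\{|\zeta_y|<1\}$. By the maximum principle, it is attained on some circle $|\zeta_y|=1$. On $|\zeta_y|=2$ we have $|\Psi_y|\le\Lambda+J'$. The classical Schwarz lemma halves this bound on $|\zeta_y|=1$. Therefore
\begin{align}
\Lambda\le(\Lambda+J')/2+J',\qquad\text{that is,}\quad\Lambda\le3J'.
\end{align}
Dividing by $\phi^\ell$ gives $|G|\le c^MJ$ on the boundaries of the discs around $A$. By the maximum principle, this bound holds on the complement of those discs. The complement is connected and contains $B$, so it contains a smooth path whose image joins $\mu_s$ to $\mu_r$.
\end{IEEEproof}

We now prove Lemma~\ref{lem:basic}. Choose a curve $C$ through $\mu_r$ and $\mu_s$, and numbers $\beta>\rho(C)$ and $\delta>0$, with $\beta+\delta<\alpha'$. Put $\ell_0=\lceil\delta M\rceil$, so that $\ell_0+\beta M\le q'$ for large $N$. For symmetric $\psi$ on $\cZ^M$, take $F$ from \eqref{eq:F} and define
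\begin{align}
\Theta(y)\coloneqq\sum_{|\nu|<\ell_0}F^{[\nu]}(y)(\mu_r-y)^\nu.
\end{align}
Then $\Theta(\mu_r)=F(\mu_r)$. With $\mathbf e_i$ the $i$th unit vector, the derivative telescopes to
\begin{align*}
\partial_i\Theta(y)=\sum_{|\nu|=\ell_0}\nu_iF^{[\nu]}(y)(\mu_r-y)^{\nu-\mathbf e_i}.
\end{align*}
Consequently,
\begin{align}
|F(\mu_r)-\Theta(\mu_s)|&\stackrel{\rm(a)}{\le}c^M\max_{|\nu|=\ell_0}\max_\Gamma|F^{[\nu]}|\nonumber\\
&\stackrel{\rm(b)}{\le}c^M\max_{t,\ \ell_0\le|\nu|\le q'}|F^{[\nu]}(\mu_t)|,\label{eq:rem}
\end{align}
where
\begin{itemize}
\item[(a)] follows by integrating along $\Gamma$,
\item[(b)] is Lemma~\ref{lem:schwarz} for $G=F^{[\nu]}$, since $G^{[\nu']}=\binom{\nu+\nu'}\nu F^{[\nu+\nu']}$ and the binomial coefficient is at most $2^M$.
\end{itemize}
The difference $F(\mu_r)-\Theta(\mu_s)$ is a real linear functional of $F$. By \eqref{eq:rem} and the Hahn--Banach theorem, it equals $\sum a_{t,\nu}F^{[\nu]}(\mu_t)$, summed over all $t$ and $\ell_0\le|\nu|\le q'$, for real coefficients with $\sum|a_{t,\nu}|\le c^M$. By \eqref{eq:chi},
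\begin{align}
F(\mu_r)-\Theta(\mu_s)=\sum_t\E_t[\epsilon_t\psi],\quad\epsilon_t\coloneqq\sum_\nu a_{t,\nu}\chi_{t,\nu}.\label{eq:corr}
\end{align}
Since $\xi_t=O(N^{-1/2})$, we have $|\chi_{t,\nu}|\le2^M(c/\sqrt N)^{|\nu|}$. Only orders $|\nu|\ge\delta M$ occur, and so
\begin{align}
\max_z|\epsilon_t(z)|\le c^MN^{-\delta M/2}\to0.
\end{align}

Put $b_j=(\mu_r-\mu_s)\cdot\xi_s(z_j)=P_r(z_j)/P_s(z_j)-1$, and let $e_\ell$ be the $\ell$th elementary symmetric polynomial in $b_1,\ldots,b_{q'}$. By \eqref{eq:taylor} and symmetry, $\Theta(\mu_s)=\E_s[\Omega\psi]$, where
\begin{align}
\Omega(z)\coloneqq\sum_{\ell<\ell_0}\binom M\ell\binom{q'}\ell^{-1}e_\ell.\label{eq:Omega}
\end{align}
Also $F(\mu_r)=\E_r\psi$. Thus \eqref{eq:corr} says that $g_t=1\{t=r\}-1\{t=s\}\Omega-\epsilon_t$ is an $(M,q')$-null tuple.

It remains to study $\Omega$. The ratio of binomial coefficients in \eqref{eq:Omega} is at most $(eM/q')^\ell$, and it tends to $(1/\alpha')^\ell$ for fixed $\ell$. Fix $R$ with $R\ge2eM/q'$ for all large $N$. Since $\sum_\ell e_\ell\zeta^\ell=\prod_j(1+\zeta b_j)$, Lemma~\ref{lem:clt}(b) and Cauchy's estimate give $|e_\ell|\le R^{-\ell}e^{c(1+|Y(z)|)}$. The $\ell$th term of \eqref{eq:Omega} is therefore at most $2^{-\ell}e^{c(1+|Y(z)|)}$ in absolute value, which proves the bound on $\Omega$. If $Y(z)\to y$, each $e_\ell$ tends to the corresponding Taylor coefficient of the limit in Lemma~\ref{lem:clt}(b). By dominated convergence, $\Omega(z)$ tends to the value of that limit at $\zeta=1/\alpha'$, which is continuous in $y$.\fin

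\section{Proof of Theorem \ref{thm:gen}}\label{apx:gen}

For random encoded sets, let $\mathcal V$ be the span of the functions on $\cZ^N$ that depend on at most $q$ coordinates. For a fixed set, let $\mathcal V$ be the space of functions of that set. The dimension $w$ of $\mathcal V$ is $\sum_{j\le q}\binom Njk^j$ or $(k+1)^q$, respectively. For the joint distribution $p(r,x)$, define
\begin{align}
A_p:\mathcal V^m\to\mathbb R^{\cZ^N},\quad(A_pg)(x)\coloneqq\sum_rp(r,x)g_r(x).
\end{align}
For each $r$, the output probabilities of an admissible channel lie in $\mathcal V$, since the indicator of a leaf of a decision tree does. Conversely, write $g_r\in\mathcal V$ as $\sum_Sg_{r,S}(x_S)$ over the admissible $q$-sets $S$. An encoder can draw $S$ uniformly and output $1$ with probability $1/2+\kappa g_{r,S}(x_S)$, for small $\kappa>0$. Hence useful perfect privacy is possible if and only if some $g\in\ker A_p$ satisfies
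\begin{align}
\sum_xp(r,x)g_r(x)\ne0\quad\text{for some }r.\label{eq:useful}
\end{align}

Suppose that $mw>(k+1)^N$ and $p$ is positive. The kernel is nonzero and depends only on $p(r|x)$. Fix $p(r|x)$ and a kernel element with $g_r\ne0$. The sum in \eqref{eq:useful} is a nonzero linear form in the marginal $p(x)$, so it is nonzero for almost every marginal. By Fubini's theorem, useful perfect privacy is possible for almost every $p$.

Suppose that $mw\le(k+1)^N$. The evaluation functionals on $\mathcal V$ define a matroid of rank $w$ on $\cZ^N$. Identify $\cZ$ with a cyclic group. Translations preserve $\mathcal V$, so a random translate of a basis is a basis. It meets a set $\mathcal A$ in $w|\mathcal A|/(k+1)^N$ points on average, and the rank of $\mathcal A$ is at least this number. Therefore
\begin{align}
m(w-\operatorname{rank}\mathcal A)\le(k+1)^N-|\mathcal A|\quad\text{for all }\mathcal A.
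\end{align}
By Edmonds' theorem \cite{edm}, this condition is equivalent to the existence of $m$ disjoint bases $\mathcal B_1,\ldots,\mathcal B_m$. For $p(r,x)$ proportional to $1\{x\in\mathcal B_r\}$, the map $A_p$ is injective. Some maximal minor of $A_p$ is thus a nonzero polynomial on the probability simplex, and $\ker A_p=\{0\}$ for almost every $p$. There are finitely many values of $q$ and finitely many fixed sets, so the theorem follows.\fin

\end{document}
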